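# The Memory Cost of Matrix-Variate Heteroscedasticity in the Multivariate Bayesian Last Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian Last Layer with $d$ features and $p$ outputs can keep its epistemic uncertainty in one $d\times d$ matrix when the noise covariance depends on the input through a scalar only. We determine the worst-case memory needed when the features are frozen and the noise covariance is an arbitrary known matrix $V(x)$. Reporting the epistemic covariance of every single test input to relative accuracy $\delta$ takes $\Theta\big(pd(p+d)(\ln R+1/\delta)\big)$ bits. Here $p,d\ge2$, $1/\min(p,d)\le\delta\le1$, and $R\ge\max(pd,2^{14})$ bounds the ratio of prior to posterior variance. The lower bound covers every representation of the posterior. The rate $1/\delta$ improves on the $1/\delta^2$ given by sparsification or sampling, and an explicit Gaussian approximation attains it in number of real parameters. We also treat smaller $\delta$ and small test batches. For $d\ge p^2$ and $\delta$ below a constant, we find the dependence on the condition number of the noise up to logarithms.

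**Keywords:** Bayesian Last Layer, Heteroscedasticity, Epistemic uncertainty, Memory lower bounds, Metric entropy, Sketching.

## 1. Introduction

The subject of this paper is the regression model
$$
y=A\phi(x)+\varepsilon(x),\qquad \varepsilon(x)\sim\mathcal N\big(0,V(x)\big).\tag{1}
$$
The vector $\phi(x)\in\mathbb R^d$ is produced by a frozen neural network, the last layer $A\in\mathbb R^{p\times d}$ has a matrix-Normal prior, and $V(x)\succ0$ is known.

The Bayesian Last Layer (BLL) of Wang et al. [2024] is the case $V(x)=\sigma^2(x)V$, where $V$ is also the row covariance of the prior. The posterior is then matrix-Normal, and the data enter its covariance through one $d\times d$ matrix. Those authors put the scalar scaling first among the limitations of their model, and ask how a general $V(x)$ could be accommodated.

For known $V(x)$ the posterior is still Gaussian. What is lost is its compact form, since the covariance now has $p^2d^2$ entries. We determine how much of that compactness any approximation can recover.

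### 1.1 Backgrounds and Related Works

#### Structured last layer posteriors

Multivariate BLL models were developed by Fiedler and Lucia [2023], Harrison et al. [2024] and Wang et al. [2024]. Kronecker-factored Laplace approximations [Ritter et al., 2018] impose a similar product structure to save memory. Miani et al. [2024] instead sketch a low-rank part of the Fisher matrix. Each of these works studies a particular representation, whereas our lower bounds apply to all representations.

#### Sketching of quadratic forms

The closest earlier results come from sketching. The sparsification theorem of Batson et al. [2012], applied to the posterior precision, gives relative accuracy $\delta$ with $O(pd(p+d)/\delta^2)$ numbers. Andoni et al. [2016] show that preserving all values of a general positive semidefinite form takes space quadratic in its dimension. Applied to diagonal blocks, this gives a lower bound of order $pd(p+d)$, which does not grow as $\delta$ decreases. We know of no earlier result that closes this gap.

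A rate $1/\delta$ is known for graph Laplacians when each query only has to succeed with high probability [Andoni et al., 2016, Jambulapati and Sidford, 2018]. When all queries must succeed, even cut queries force $1/\delta^2$ [Andoni et al., 2016]. Our guarantee holds for all test inputs at once. We borrow from Jambulapati and Sidford [2018] the idea of correcting a sparsifier of accuracy $\sqrt\delta$. Sampling only a residual is also the principle of Hutch++ [Meyer et al., 2021].

#### Metric entropy

Our covering arguments use Sudakov's inequality and its dual [Pajor and Tomczak-Jaegermann, 1986]. To cover linear images of low-rank matrices, we combine the packing argument of Dudley [1978] with the sign-pattern bound of Warren [1968]. Related covering bounds for general varieties are given by Zhang and Kileel [2023].

### 1.2 Contributions

Section 2 gives the optimal number of bits up to an absolute constant. The formula is joint in the two dimensions, the accuracy $\delta\le1$, the variance range $R\ge\max(pd,2^{14})$, and the size $L\le\min(p,d,\delta^{-2})$ of the test batch. For $p=d$ and single inputs, the cost is $d^3(\ln R+1/\delta)$ down to $\delta=1/d$. Below a constant multiple of $d^3$ bits, no method improves in the worst case by more than a factor 8 on ignoring the data.

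Section 3 gives a polynomial-time construction with the rate $\sqrt L/\delta$, counted in real parameters. It also shows by an example that a short sum of Kronecker products for the covariance cannot replace this construction.

Section 4 limits the condition number of the noise to $\kappa\in[2,p]$. For $d\ge p^2$ and small $\delta$, we find up to logarithms how many $d\times d$ matrices' worth of memory this requires.

All proofs are collected in Appendices A and B.

## 2. Last Layer Posterior and Its Summaries

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the Löwner order. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve absolute constants only. Throughout, $p,d\ge2$.

**Table 1.** Main symbols.

| Symbol | Definition |
|---|---|
| $m,\ n$ | $pd,\ p+d$ |
| $q,\ s$ | $\min(p,d),\ \max(p,d)$ |
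| $\Lambda,\ \Sigma$ | posterior precision and covariance of $\mathrm{vec}(A)$ |
| $\mathcal Z_L$ | $\{\mathrm{vec}(Z): Z\in\mathbb R^{p\times d},\ \mathrm{rank}\,Z\le L\}$ |
| $\mathcal S$ | finite sums of matrices $X\otimes P$ with $X,P\succeq0$ |

Equivalently, $\mathcal S$ consists of the finite sums of matrices $zz^\top$ with $z\in\mathcal Z_1$.

### 2.1 Bayesian Regression

Let the prior have row covariance $V$ and column covariance $K$. Replacing $\phi$ by $K^{1/2}\phi$ and $y$ by $V^{-1/2}y$, we may assume that both are identity matrices. After $N$ independent observations,
$$
\Lambda=I_m+\sum_{i=1}^N\phi(x_i)\phi(x_i)^\top\otimes V(x_i)^{-1}\in\mathcal S,\qquad \Sigma=\Lambda^{-1}.\tag{2}
$$
For $L$ test inputs with features $\Phi_*\in\mathbb R^{d\times L}$, the joint epistemic covariance is
$$
\mathcal E(\Phi_*)=\mathrm{Cov}\big(\mathrm{vec}(A\Phi_*)\mid Y\big)=(\Phi_*^\top\otimes I_p)\,\Sigma\,(\Phi_*\otimes I_p).
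$$
The aleatoric part is supplied by $V(\cdot)$, and the posterior mean takes $pd$ numbers. We therefore count only the memory spent on $\mathcal E$.

We consider all datasets with $\Lambda\preceq RI$, so that no variance shrinks by more than a factor $R$. With bounded features and noise precisions, one can take $R$ of order $N$. Any pair $(\phi(x),V(x))$ is allowed. This class is realized by a single pair of networks, which read $\phi$ and $V$ off the input.

**Definition.** A *$b$-bit summary* consists of an encoder, which maps each such dataset to $\{0,1\}^b$, and a decoder, which maps a code and a matrix $\Phi_*$ to a symmetric matrix $\hat{\mathcal E}(\Phi_*)$. It is *$\delta$-accurate* if, for every dataset,
$$
e^{-\delta}\mathcal E(\Phi_*)\preceq\hat{\mathcal E}(\Phi_*)\preceq e^{\delta}\mathcal E(\Phi_*)\qquad\text{for all }\Phi_*\in\mathbb R^{d\times L}.\tag{3}
$$
Let $B(L,\delta,R)$ be the least $b$ for which a $\delta$-accurate summary exists.

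Both maps may know the networks and use unlimited computation.

**Helper identity.** The quadratic form of $\mathcal E(\Phi_*)$ at $\mathrm{vec}(U)$ equals $z^\top\Sigma z$ with $z=\mathrm{vec}(U\Phi_*^\top)$. These vectors $z$ range over all of $\mathcal Z_L$. The relevant distance is thus
$$
\rho_L(\Lambda,\Lambda')=\sup_{0\ne z\in\mathcal Z_L}\left|\ln\frac{z^\top\Lambda^{-1}z}{z^\top\Lambda'^{-1}z}\right|.\tag{4}
$$
A decoder may answer with any $\Lambda'$ within distance $\delta$ of $\Lambda$. Two precisions at distance greater than $2\delta$ need different codes.

### 2.2 Optimal Size of a Summary

**Theorem 1 (Memory of epistemic uncertainty).** *Let $0<\delta\le1$, $R\ge\max(pd,2^{14})$ and $1\le L\le\min(p,d,\delta^{-2})$. Then*
$$
B(L,\delta,R)\ \asymp\ pd(p+d)\ln R\;+\;p^2d^2\,\ln\!\left(1+\frac{\sqrt L}{\delta\,\min(p,d)}\right).\tag{5}
$$
*In particular, if $\delta\ge\sqrt L/\min(p,d)$, then $B\asymp pd(p+d)\big(\ln R+\sqrt L/\delta\big)$.*

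The first term pays for locating the posterior within a constant factor, and the second pays for accuracy. The exponent of $\delta$ comes from two separate restrictions: the precision is built from rank-one tensors, and the queries have low rank. Each restriction alone gives an error that decays like the inverse square root of the number of bits. The proof shows that the two errors multiply.

The next result shows what happens below the cubic threshold.

**Proposition 2 (Subcubic summaries).** *Let $R\ge4$ and $L=1$. A summary with fewer than $pd(p+d)/10$ bits can satisfy (3) only if $e^\delta\ge\sqrt R/8$.*

The data-independent guess $\hat\Sigma=R^{-1/2}I$ already achieves $e^\delta=\sqrt R$.

Large batches restore the quadratic dependence on accuracy.

**Corollary 3 (Large batches).** *Let $\delta$ and $R$ be as in Theorem 1, and suppose $\min(L,p,d)>\delta^{-2}$. Then*
$$
pd(p+d)\,(\ln R+\delta^{-2})\ \lesssim\ B(L,\delta,R)\ \lesssim\ pd(p+d)\,\delta^{-2}\ln R .
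$$

For $L=\min(p,d)$, the queries include every quadratic form of $\Sigma$. Hence, when $\min(p,d)>\delta^{-2}$ and $1/\delta\ge\ln R$, storing the weight covariance costs at least order $1/\delta$ times more than storing all single-input predictive covariances.

**Remark.** The upper bounds use only $\Lambda\in\mathcal S$ and $I\preceq\Lambda\preceq RI$. They therefore also cover the last layer Laplace approximation of a softmax classifier.

## 3. Compression of the Posterior

### 3.1 Coreset with Residual Sampling

The encoder behind Theorem 1 comes from a covering argument. The following explicit Gaussian approximation has the same rate $\sqrt L/\delta$.

> **Algorithm 1.** Coreset with residual sampling.
>
> **Require:** the terms of (2), an accuracy $\delta\le1$, a batch size $L\le\delta^{-2}$.
>
> 1. Set $\eta=(\delta/\sqrt L)^{1/2}$ and $J=\lceil Cn\sqrt L/\delta\rceil$, with $C$ a sufficiently large absolute constant.
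> 2. Using Cholesky factors, write $\Lambda$ as a sum of terms $zz^\top$ with $z=\phi\otimes v$.
> 3. By the algorithm of Batson et al. [2012], select and reweight $O(m/\eta^2)$ terms so that their sum satisfies $\Lambda\preceq\tilde\Lambda\preceq(1+\eta)\Lambda$.
> 4. Draw $g_1,\dots,g_J$ independently from $\mathcal N(0,\Lambda^{-1}-\tilde\Lambda^{-1})$.
> 5. Store the reweighted pairs $(\phi,v)$ and the vectors $g_j$. They define
> $$\hat\Sigma=\tilde\Lambda^{-1}+\frac1J\sum_{j=1}^Jg_jg_j^\top.\tag{6}$$

**Theorem 4 (Explicit approximation).** *Let $0<\delta\le1$ and $1\le L\le\delta^{-2}$. For any dataset, Algorithm 1 stores $O\big(pd(p+d)\sqrt L/\delta\big)$ real numbers. With probability at least $1-2e^{-Ln}$, the covariances computed from $\hat\Sigma$ satisfy (3). The number of real operations and Gaussian draws is polynomial in $N,p,d,1/\delta$.*

### 3.2 Sums of Kronecker Products

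A more direct extension of the matrix-Normal family is $\hat\Sigma=\sum_{k=1}^rK_k\otimes V_k$ with symmetric factors. For $p=d$, taking the $V_k$ to be a basis of the symmetric matrices reproduces all single-input covariances with $r=p(p+1)/2$. This uses order $p^4$ numbers. The next example shows that no term can be spared if the error is to stay bounded.

**Proposition 5 (Radial noise).** *Let $p=d$, $\kappa\ge1$, $\phi(x)=x$ and $V(x)=I+(\kappa-1)xx^\top/|x|^2$. There is a finite dataset with the following property. If $\hat\Sigma=\sum_{k=1}^rK_k\otimes V_k$ has $r<p(p+1)/2$ terms and satisfies (3) with $L=1$, then*
$$
e^\delta\ge\frac{\sqrt\kappa}{2p}.
$$

## 4. Extension to Bounded Anisotropy

Say that the noise has *anisotropy at most $\kappa$* if, after the normalization of Section 2.1, every $V(x)$ has condition number at most $\kappa$. Its scale remains free. Let $B_\kappa(\delta,R)$ be the optimal number of bits for such datasets and $L=1$.

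The model of Wang et al. [2024] is the case $\kappa=1$, where rounding one $d\times d$ matrix suffices.

**Theorem 6 (Memory: bounded anisotropy).** *There is an absolute constant $\delta_0\in(0,1]$ with the following property. Let $d\ge p^2$, $2\le\kappa\le p$, $0<\delta\le\delta_0$ and $R\ge\max(pd,2^{14})$. Put*
$$
r_*=\min\left\{\frac{\kappa}{\delta^2},\ \frac{\sqrt{\kappa p}}{\delta},\ p^2\right\}.
$$
*Then*
$$
r_*\,d^2\ \lesssim\ B_\kappa(\delta,R)\ \lesssim\ r_*\,d^2\ln^2(R/\delta).
$$

For a wide layer with fixed $\kappa$ and $\delta$, the cost $d^2$ of the scalar model therefore survives up to logarithms. At $\kappa=p$, the cost already agrees with the unrestricted cost (5) up to logarithms.

## 5. Discussion and Conclusion

The scalar scaling of the noise is essential to the quadratic size of the multivariate BLL. Under arbitrary known noise, the worst-case cost at fixed accuracy is cubic in the dimensions. For single inputs it grows linearly in $1/\delta$ until it reaches the size of the full covariance.

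The results have the following limitations.

- The lower bounds are worst-case and require accuracy on all test features. A particular network, or a small test set fixed in advance, may allow less memory.
- We count storage, not working memory. Algorithm 1 handles $m\times m$ matrices during compression, and prediction requires solving linear systems in $\tilde\Lambda$.
- Logarithmic gaps remain in Corollary 3 and Theorem 6. The dependence on $\kappa$ for $d<p^2$ is not determined.
- The functions $\phi$ and $V$ are given. We do not address how to learn them.

## Appendix A. Some Convex Geometry

For a bounded subset $S$ of a Euclidean space, define the seminorm $\|x\|_S=\sup_{a\in S}|\langle x,a\rangle|$. Define the width $\omega(S)=\mathbb E\|g\|_S$, where $g$ is standard Gaussian. Symmetric matrices carry the Frobenius inner product.

We use the following published facts. For (F3), (F4) and the first half of (F2), see Vershynin [2018, Chapters 7–9].

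- **(F1)** [Batson et al., 2012] Let $\Lambda=\sum_iz_iz_i^\top$ be $m\times m$ and $0<\eta\le1$. One can compute in polynomial time weights $a_i\ge0$, at most $Cm/\eta^2$ of them nonzero, with $\Lambda\preceq\sum_ia_iz_iz_i^\top\preceq(1+\eta)\Lambda$.
- **(F2)** (Sudakov's inequality and its dual) The convex hull of $S$ is covered by $\exp(C\omega(S)^2/t^2)$ Euclidean balls of radius $t$. The Euclidean unit ball is covered by as many $\|\cdot\|_S$-balls of radius $t$ [Pajor and Tomczak-Jaegermann, 1986].
- **(F3)** (Dudley's inequality) If $S=-S$ has covering numbers $\mathsf N(t)$, then $\omega(S)\le C\int_0^\infty\sqrt{\ln\mathsf N(t)}\,dt$.
- **(F4)** (Matrix deviation) Let $S$ consist of unit vectors, and let $\Xi$ have $J$ independent standard Gaussian rows. With probability at least $1-2e^{-u^2}$, we have $\sup_{w\in S}\big||\Xi w|-\sqrt J\big|\le C(\omega(S)+u)$.
- **(F5)** [Warren, 1968] Any $t\ge k$ real polynomials of degree at most 2 in $k$ variables realize at most $(8et/k)^k$ sign patterns in $\{\pm1\}^t$.
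- **(F6)** [Tropp, 2012] Let independent positive semidefinite $m\times m$ matrices have norms at most $\mu$ and expected sum $I$. For $0<a<1$, their sum lies between $(1-a)I$ and $(1+a)I$ except with probability at most $2m\,e^{-a^2/(3\mu)}$.

The first lemma is uniform in the linear map, however badly conditioned it is.

**Lemma A.1.** *For any $m\times m$ matrix $T$, let $\mathcal Q_L(T)=\{Tz/|Tz|:z\in\mathcal Z_L,\ Tz\ne0\}$. Both $\mathcal Q_L(T)$ and $\{ww^\top:w\in\mathcal Q_L(T)\}$ have width at most $C\sqrt{Ln}$.*

*Proof.* Put $k=Ln$. Take $M\ge2$ points of $\mathcal Q_L(T)$ at mutual distance at least $\tau\le2$. The sign of a Gaussian linear form separates a given pair with probability at least $\tau/\pi$.

Let $t=\max(k,\lceil2\pi\ln M/\tau\rceil)$. With $t$ independent forms, the expected number of unseparated pairs is at most $\frac12M^2e^{-t\tau/\pi}<1$. So some $g_1,\dots,g_t$ give the $M$ points distinct strict sign patterns.

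These are sign patterns of the polynomials $g_j^\top T\,\mathrm{vec}(U\Phi_*^\top)$, which are quadratic in the $k$ entries of $(U,\Phi_*)$. By (F5), the number $x=\ln M/k$ satisfies
$$
x\le\ln\big(8e(1+2\pi x/\tau)\big)\le\ln(16\pi e/\tau)+\ln(1+x).
$$
Since $\ln(1+x)\le(1+x)/2$, we get $\ln M\le2k\ln(C/\tau)$. Now (F3) gives the first claim. For the second, use $\|ww^\top-w'w'^\top\|_F\le2|w-w'|$ and apply (F3) to $\{\pm ww^\top\}$. ∎

**Lemma A.2.** *In dimension $D$, both covering numbers in (F2) have logarithm at most $CD\ln\big(1+\omega(S)^2/(Dt^2)\big)$.*

*Proof.* Let $t_0=\omega(S)/\sqrt D$. For $t\ge t_0$ this follows from (F2), because $x\le2\ln(1+x)$ on $[0,1]$. For $t<t_0$, first cover by $e^{CD}$ balls of radius $t_0$. A volume comparison covers each of these by $(3t_0/t)^D$ balls of radius $t$. For the seminorm, this comparison is made in the quotient by its kernel. ∎

**Lemma A.3.** *There is an absolute constant $c_1\in(0,1]$ with the following property. For $0<\tau\le c_1$ and integers $r,h\ge1$, there are at least $(c_1/\tau)^{rh^2/2}$ tuples $(X_1,\dots,X_r)$ of symmetric $h\times h$ matrices with $\|X_t\|\le1$, any two of which satisfy*
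$$
\sum_t\|X_t-X_t'\|_F^2>\tau^2rh.
$$

*Proof.* A standard Gaussian symmetric $h\times h$ matrix has density at most 1, and has norm at most $C\sqrt h$ with probability at least $1/2$. The set of all admissible tuples therefore has volume at least $(2C\sqrt h)^{-D}$, where $D=rh(h+1)/2$.

A Euclidean ball of radius $\tau\sqrt{rh}$ has volume at most $(2\pi e\,\tau^2rh/D)^{D/2}\le(\tau\sqrt{4\pi e/h})^D$. The balls of this radius around a maximal separated family cover all the tuples. Dividing the volumes gives the claim. ∎

## Appendix B. Proofs and Technical Details

### B.1 Theorem 1: upper bound

We partition $\mathcal P=\{\Lambda\in\mathcal S:I\preceq\Lambda\preceq RI\}$ into cells of $\rho_L$-diameter at most $\delta$. The code of a dataset is the index of its cell, and the decoder answers with a fixed member of that cell.

*Step 1: a constant-factor approximation.* Apply (F1) with $\eta=1/4$. This gives $O(m)$ terms $(\phi\otimes v)(\phi\otimes v)^\top$, where we may take $|v|=1$ and $|\phi|^2\le2R$. Round all entries of these vectors to multiples of $R^{-C}$. Since $m\le R$, for large $C$ this changes the sum by at most $1/4$ in norm.

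As $\Lambda\succeq I$, the rounded sum $\Lambda_0$ satisfies $\frac12\Lambda_0\preceq\Lambda\preceq2\Lambda_0$. There are at most $\exp(Cmn\ln R)$ possible $\Lambda_0$. Fix one of them, and put
$$
T=\Lambda_0^{-1/2},\qquad X=T\Lambda T,\qquad t^2=m\delta/\sqrt L .
$$
Then $\frac12I\preceq X\preceq2I$. We now work in the space of symmetric $m\times m$ matrices, whose dimension is $D\asymp m^2$.

*Step 2: the structure of the data.* Since $\Lambda\in\mathcal S$, we have $X=\sum_ia_iw_iw_i^\top$ with $w_i\in\mathcal Q_1(T)$, $a_i\ge0$ and $\sum_ia_i=\mathrm{tr}X\le2m$. Thus $X$ lies in the convex hull of $\{0\}\cup\{2m\,ww^\top:w\in\mathcal Q_1(T)\}$. By Lemma A.1 this set has width at most $Cm\sqrt n$.

Lemma A.2 splits the possible $X$ into cells of Frobenius diameter at most $2t$. The logarithm of their number is at most
$$
Cm^2\ln(1+Cn/t^2).\tag{B.1}
$$

*Step 3: the structure of the queries.* Fix a cell and a member $X_0$. Every member $X$ satisfies
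$$
\|X^{-1}-X_0^{-1}\|_F\le\|X^{-1}\|\,\|X-X_0\|_F\,\|X_0^{-1}\|\le8t.
$$
Cover this Frobenius ball by balls of radius $\delta/4$ in the seminorm $Z\mapsto\sup_{w\in\mathcal Q_L(T)}|w^\top Zw|$, and refine the cell accordingly. By Lemmas A.1 and A.2, the logarithm of the number of balls is at most
$$
Cm^2\ln\Big(1+\frac{CLn\,t^2}{m^2\delta^2}\Big).\tag{B.2}
$$

Let $X,X'$ lie in one refined cell and let $w\in\mathcal Q_L(T)$. The numbers $w^\top X^{-1}w$ and $w^\top X'^{-1}w$ are at least $1/2$ and differ by at most $\delta/2$. Since $z^\top\Lambda^{-1}z=(Tz)^\top X^{-1}(Tz)$, the cell has $\rho_L$-diameter at most $\ln(1+\delta)\le\delta$.

With our choice of $t$, both (B.1) and (B.2) have the form $Cm^2\ln\big(1+Cn\sqrt L/(m\delta)\big)$. Finally $n/m\le2/q$, and $\ln(1+Cx)\le C\ln(1+x)$ for $C\ge1$. This proves the upper bound. ∎

### B.2 Theorem 1: lower bound

Two lemmas let us work directly with precision matrices.

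**Lemma B.1.** *For every $S\in\mathcal S$, the matrix $2I+S$ is the precision (2) of some dataset.*

*Proof.* Write $S=\sum_i\phi_i\phi_i^\top\otimes v_iv_i^\top$, and choose $a>0$ with $a\sum_i\phi_i\phi_i^\top\preceq I$. Then
$$
I+S=\sum_i\phi_i\phi_i^\top\otimes(v_iv_i^\top+aI)+\Big(I-a\sum_i\phi_i\phi_i^\top\Big)\otimes I .
$$
This is a sum of terms $\phi\phi^\top\otimes P$ with $P\succ0$. ∎

**Lemma B.2.** *Let $2I\preceq\Lambda,\Lambda'\preceq4I$ and $\rho_L(\Lambda,\Lambda')\le2\delta$. If $\Delta=\Lambda-\Lambda'$ equals $\sum_ia_iz_iz_i^\top$ with unit vectors $z_i\in\mathcal Z_L$, then*
$$
\|\Delta\|_F^2\le16\,\delta\sum_i|a_i|.
$$

*Proof.* Let $\Sigma,\Sigma'$ be the two inverses, so that $\Sigma'-\Sigma=\Sigma\Delta\Sigma'$. Then
$$
\mathrm{tr}\big(\Delta(\Sigma'-\Sigma)\big)=\|\Sigma^{1/2}\Delta\Sigma'^{1/2}\|_F^2\ge\|\Delta\|_F^2/16 .
$$
The numbers $z_i^\top\Sigma z_i$ and $z_i^\top\Sigma'z_i$ are at most $1/2$, and their logarithms differ by at most $2\delta$. So the numbers differ by at most $\delta$, and the trace is at most $\delta\sum_i|a_i|$. ∎

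Exchanging the two tensor factors preserves ranks and the definition of $\mathcal S$. We may therefore write $\mathbb R^m=\mathbb R^s\otimes\mathbb R^q$. Let $e_j$ be the basis vectors of the second factor and $E_{jl}=e_je_l^\top$. For a pair $j\ne l$, put $v_\pm=(e_j\pm e_l)/\sqrt2$. Then
$$
v_+v_+^\top+v_-v_-^\top=E_{jj}+E_{ll},\qquad v_+v_+^\top-v_-v_-^\top=E_{jl}+E_{lj}.\tag{B.3}
$$
It suffices to bound $B$ below by each term of (5) separately.

*Step 1: the term in $R$.* For $H\in\mathbb R^{\lceil s/2\rceil\times\lfloor s/2\rfloor}$ with $\|H\|\le1$, put
$$
F_H=[-H\ \ I],\qquad \Lambda_H=2I_s+\tfrac R4F_H^\top F_H .
$$
For $R\ge4$ we have $\Lambda_H\preceq RI$. Given $H\ne H'$, choose unit vectors with $v^\top(H-H')u=\|H-H'\|$. Set $z=F_{H'}^\top v$ and $w=(u,Hu)$.

Since $\Lambda_{H'}\succeq\frac R4zz^\top$, we have $z^\top\Lambda_{H'}^{-1}z\le4/R$. Since $F_Hw=0$, the Cauchy–Schwarz inequality gives
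$$
z^\top\Lambda_H^{-1}z\ge\frac{(z^\top w)^2}{w^\top\Lambda_Hw}\ge\frac{\|H-H'\|^2}{4}.
$$

For $\tau<1$, a volume comparison provides at least $\tau^{-\lfloor s^2/4\rfloor}$ matrices $H$ at mutual operator distance at least $\tau$. Choose $H_1,\dots,H_q$ freely among them and form $\sum_j\Lambda_{H_j}\otimes E_{jj}$. By Lemma B.1 this is a precision. Since $q\lfloor s^2/4\rfloor\ge qs^2/5\ge mn/10$, we obtain
$$
\text{at least }\tau^{-mn/10}\text{ precisions at mutual }\rho_1\text{-distance at least }\ln(\tau^2R/16).\tag{B.4}
$$
For $\tau=R^{-1/4}$ and $R\ge2^{14}$, this distance is at least $\ln8>2\delta$. Hence $B\gtrsim mn\ln R$.

*Step 2: a family of nearby precisions.* Put $c_0=c_1/32$. Take integers $\ell$ and $k$ with
$$
1\le\ell\le L,\qquad \ell':=\max(\ell,2)\le k\le\min(q,y/2),\qquad\text{where } y:=c_0\sqrt\ell/\delta .
$$
We claim that
$$
B\gtrsim qks^2\ln(y/k).\tag{B.5}
$$

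Let $r=k(k-1)/2\ge k^2/4$. For symmetric $s\times s$ matrices $X_{jl}$ of norm at most 1, define on $\mathbb R^s\otimes\mathbb R^k$
$$
W=\frac1k\sum_{j<l}X_{jl}\otimes(E_{jl}+E_{lj}),\qquad \Lambda=3I+W.
$$
By (B.3),
$$
I+W=\frac1kI+\frac1k\sum_{j<l}\Big[(I+X_{jl})\otimes v_+v_+^\top+(I-X_{jl})\otimes v_-v_-^\top\Big]\in\mathcal S .
$$
The same holds for $I-W$. Thus $\|W\|\le1$, $2I\preceq\Lambda\preceq4I$ and $\Lambda\in2I+\mathcal S$.

Suppose two such matrices have $\rho_\ell$-distance at most $2\delta$, and let $\Delta$ be their difference. Draw a uniform subset $\mathcal I\subset\{1,\dots,k\}$ of size $\ell'$. Let $\Delta_{\mathcal I}$ keep the blocks of $\Delta$ indexed by $\mathcal I\times\mathcal I$ and set the others to zero. The diagonal blocks of $\Delta$ vanish, so
$$
\mathbb E\Delta_{\mathcal I}=\theta\Delta,\qquad\mathbb E\|\Delta_{\mathcal I}\|_F^2=\theta\|\Delta\|_F^2,\qquad\theta=\frac{\ell'(\ell'-1)}{k(k-1)}.
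$$

Each $\Delta_{\mathcal I}$ has rank at most $\ell's$ and a spectral decomposition with vectors in $\mathcal Z_\ell$. For $\ell\ge2$, this holds because every vector supported on $\mathcal I$ has rank at most $\ell$. For $\ell=1$, it follows from (B.3).

Averaging these decompositions writes $\Delta$ as in Lemma B.2, with
$$
\sum_i|a_i|\le\theta^{-1}\sqrt{\ell's}\ \mathbb E\|\Delta_{\mathcal I}\|_F\le\sqrt{\ell's/\theta}\ \|\Delta\|_F\le k\sqrt{2s/\ell}\ \|\Delta\|_F .
$$
The last step uses $\ell'-1\ge\ell/2$. Lemma B.2 gives $\|\Delta\|_F\le16\delta k\sqrt{2s/\ell}$. Therefore
$$
\sum_{j<l}\|X_{jl}-X'_{jl}\|_F^2=\frac{k^2}2\|\Delta\|_F^2\le\frac{256\,\delta^2k^4s}{\ell}\le\tau^2rs,\qquad\tau:=\frac{32\delta k}{\sqrt\ell}=\frac{c_1k}{y}.
$$
By Lemma A.3, there are thus at least $(y/k)^{k^2s^2/8}$ such matrices $\Lambda$ at mutual $\rho_\ell$-distance greater than $2\delta$.

Place freely chosen members of this family on $\lfloor q/k\rfloor\ge q/(2k)$ disjoint groups of $k$ indices, and put $3I$ on the remaining indices. By Lemma B.1 the resulting block-diagonal matrices are precisions. Any two of them differ on some group, and a query supported on that group separates them. This proves (B.5).

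*Step 3: choice of parameters.* Put $u=\sqrt L/\delta$. If $u\le16/c_0^2$, then $m^2\ln(1+u/q)\le msu\lesssim mn$, and Step 1 suffices.

Otherwise take $\ell=\lceil c_0^2L/16\rceil\le L$, so that $y\ge c_0^2u/4\ge4$. If $\ell\ge2$, then $\ell\le c_0^2L/8\le c_0^2/(8\delta^2)$, which gives $\ell\le y/2$. In all cases $\ell'\le\min(q,y/2)$, so $k=\min(q,\lfloor y/2\rfloor)$ is admissible.

If $y\ge2q$, then $k=q$ and (B.5) gives $B\gtrsim m^2\ln(y/q)$. If $y<2q$, then $y/4\le k\le y/2$ and (B.5) gives $B\gtrsim m^2y/q$. In both cases
$$
B\gtrsim m^2\ln(1+y/q)\gtrsim m^2\ln(1+u/q).\qquad∎
$$

### B.3 Proposition 2

Take $\tau=1/2$ in (B.4), which needs only $R\ge4$. With fewer than $mn/10$ bits, two of these precisions share a code. Hence $2\delta\ge\ln(R/64)$. ∎

### B.4 Corollary 3

Padding $\Phi_*$ with zero columns shows that $B$ is nondecreasing in $L$. Apply Theorem 1 with $L_0=\lfloor\delta^{-2}\rfloor$. Here $\sqrt{L_0}/(\delta q)\le1$, so the second term of (5) has order $mn/\delta^2$.

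For the upper bound, apply (F1) with $\eta=\delta/4$ and round as in Step 1 of B.1. Since $1/\delta\le R$, an error of norm at most $\delta/4$ requires only $O(\ln R)$ bits per entry. The rounded sum lies between $e^{-\delta}\Lambda$ and $e^\delta\Lambda$. ∎

### B.5 Theorem 4

**Lemma B.3.** *Let $0<\delta\le\eta\le1$ and $\Lambda\preceq\tilde\Lambda\preceq(1+\eta)\Lambda$. Form $\hat\Sigma$ as in (6) with $J\ge CLn\eta^2/\delta^2$ samples. With probability at least $1-2e^{-Ln}$,*
$$
|z^\top(\hat\Sigma-\Sigma)z|\le\tfrac\delta4\,z^\top\Sigma z\qquad\text{for all }z\in\mathcal Z_L.\tag{B.6}
$$

*Proof.* The residual $\Gamma=\Sigma-\tilde\Lambda^{-1}$ satisfies $0\preceq\Gamma\preceq\eta\Sigma$. Write $g_j=\Gamma^{1/2}\xi_j$ with $\xi_j$ standard Gaussian, and let $\Xi$ have rows $\xi_j^\top$.

If $\Gamma^{1/2}z=0$, the error is zero. Otherwise let $w=\Gamma^{1/2}z/|\Gamma^{1/2}z|\in\mathcal Q_L(\Gamma^{1/2})$. Then
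$$
z^\top(\hat\Sigma-\Sigma)z=z^\top\Gamma z\,\big(|\Xi w|^2/J-1\big).
$$
By (F4) and Lemma A.1, with the stated probability all such $w$ satisfy $\big||\Xi w|/\sqrt J-1\big|\le\delta/(12\eta)\le1$. The last factor above is then at most $\delta/(4\eta)$ in absolute value. ∎

In Algorithm 1, the condition $L\le\delta^{-2}$ gives $\delta\le\eta\le1$, and $Ln\eta^2/\delta^2=n\sqrt L/\delta$. So Lemma B.3 applies, and (B.6) implies (3). The stored pairs take $O(mn/\eta^2)$ numbers and the samples take $mJ$. Both are $O(mn\sqrt L/\delta)$. The running time follows from (F1) and standard linear algebra. ∎

### B.6 Proposition 5

Let $u$ be uniform on the unit sphere and $\gamma=1-1/\kappa$, so that $V(u)^{-1}=I-\gamma uu^\top$. Put
$$
\Lambda=I+\kappa\,G,\qquad G=p\,\mathbb E\big[uu^\top\otimes(I-\gamma uu^\top)\big].
$$
By Carathéodory's theorem, the expectation is a finite convex combination. Its weights can be absorbed into the lengths of the inputs, so $\Lambda$ is the precision of a finite dataset.

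The fourth moments of $u$ show that $G$ acts on $p\times p$ matrices by
$$
Z\mapsto Z-\frac{\gamma}{p+2}\big(Z+Z^\top+\mathrm{tr}(Z)I\big).
$$
Its eigenvalue on $Z=I$ is $1/\kappa$. Its eigenvalues on traceless matrices are at least $1/2$. Hence $\Sigma$ has eigenvalue $1/2$ on $\mathrm{vec}(I)$, and eigenvalues at most $2/\kappa$ on the orthogonal complement. For orthogonal unit vectors $\phi$ and $v$, it follows that
$$
\phi^\top\mathcal E(\phi)\phi\ge\frac1{2p},\qquad v^\top\mathcal E(\phi)v\le\frac2\kappa .
$$

Every $\hat{\mathcal E}(\phi)$ lies in the span of $V_1,\dots,V_r$. Since $r<p(p+1)/2$, some nonzero symmetric $H$ is orthogonal to this span. Rescale $H$, changing its sign if necessary, so that $\lambda_{\max}(H)=\|H\|=1$. Let $\phi$ be a unit eigenvector for this eigenvalue. Evaluating the trace in an eigenbasis of $H$ gives
$$
0=\mathrm{tr}\big(H\hat{\mathcal E}(\phi)\big)\ge\frac{e^{-\delta}}{2p}-(p-1)\frac{2e^\delta}{\kappa}.
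$$
Thus $e^{2\delta}\ge\kappa/(4p^2)$. ∎

### B.7 Theorem 6

**Upper bound.** Theorem 1 gives $B_\kappa\lesssim p^2d^2\ln(R/\delta)$, which handles the third entry of $r_*$.

For the other two entries, rescale the features and count the prior as $d$ observations. Then $\Lambda=\sum_i\phi_i\phi_i^\top\otimes P_i$ with $I\preceq P_i\preceq\kappa I$. Put $G=\sum_i\phi_i\phi_i^\top$ and $\lambda_i=\phi_i^\top G^{-1}\phi_i$. We have $\sum_i\lambda_i=d$ and
$$
\phi_i\phi_i^\top\otimes P_i\preceq\kappa\lambda_i\,G\otimes I\preceq\kappa\lambda_i\Lambda .
$$
For $\eta\le1$, draw $N_1=\lceil C\kappa d\ln m/\eta^2\rceil$ terms independently with probabilities $\lambda_i/d$, and give them weights $d/(N_1\lambda_i)$. Conjugate by $\Lambda^{-1/2}$ and apply (F6) with $a=\eta/3$. After division by $1-a$, some outcome satisfies $\Lambda\preceq\tilde\Lambda\preceq(1+\eta)\Lambda$. Since $p^2\le d$, it is described by $O(\kappa d^2\ln m/\eta^2)$ numbers.

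- Suppose $\delta\ge\sqrt{\kappa/p}$, so that $\kappa/\delta^2\le\sqrt{\kappa p}/\delta$. Take $\eta=\delta/4$ and $\hat\Sigma=\tilde\Lambda^{-1}$. Then (B.6) holds, and we store $O(\kappa d^2\ln m/\delta^2)$ numbers.
- Otherwise take $\eta^2=\delta\sqrt{\kappa/p}\in[\delta^2,1]$ and apply Lemma B.3 with $L=1$. The samples add $O(pd^2\eta^2/\delta^2)$ numbers, for a total of $O(d^2\sqrt{\kappa p}\,\ln m/\delta)$.

It remains to round. With the weights absorbed into the features, we have $|\phi_i|^2\le2R$ and $\|P_i\|\le\kappa\le R$. By (B.6) applied to coordinate vectors, the entries of $g_j/\sqrt J$ are at most 2 in absolute value. The number of stored entries is polynomial in $R/\delta$.

Since $\tilde\Lambda\succeq I$, rounding to multiples of $(\delta/R)^C$ changes $\hat\Sigma$ by at most $\delta/(4R)$ in norm. Since $\Sigma\succeq I/R$, the total relative error is at most $\delta/2$, which implies (3). Each entry takes $O(\ln(R/\delta))$ bits, and the upper bound follows.

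**Lower bound.** Decreasing $\kappa$ by at most a factor 2, we may assume that it is a power of two. Let $p'$ be a power of two with $\kappa\le p'\le p$. Put $h=p'/\kappa$, and let $1\le k\le p'/2$ be an integer.

Take $k$ edge-disjoint perfect matchings on the first $p'$ outputs. They have $r=kp'/2$ edges in total. Split each matching into bundles of $h$ edges. For each bundle and each row $\sigma$ of an $h\times h$ Hadamard matrix, form
$$
\sum_{\{j,l\}\text{ in the bundle}}\sigma_{\{j,l\}}\,(E_{jl}+E_{lj}).
$$
This produces $r$ mutually orthogonal $p\times p$ matrices $F_t$ with eigenvalues in $\{0,\pm1\}$. They satisfy $\|F_t\|_F^2=2h$ and $\sum_tF_t^2\preceq khI$.

Let $X_1,\dots,X_r$ be symmetric $d\times d$ matrices of norm at most 1. For each $t$ and each sign, take observations with
$$
\sum_i\phi_i\phi_i^\top=\frac{I\pm X_t}{2r},\qquad V^{-1}=I+\frac{\kappa-1}2\,(F_t^2\pm F_t).
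$$
The matrices $(F_t^2\pm F_t)/2$ are orthogonal projectors, so the anisotropy is at most $\kappa$. The posterior precision is
$$
\Lambda=2I+\beta\sum_t\big(I\otimes F_t^2+X_t\otimes F_t\big),\qquad\beta=\frac{\kappa-1}{2r}.
$$
Since $2\beta kh\le2$, we have $2I\preceq\Lambda\preceq4I$.

Suppose two such precisions have $\rho_1$-distance at most $2\delta$, and let $\Delta$ be their difference. Orthogonality and $\beta\ge\kappa/(4r)$ give
$$
\|\Delta\|_F^2=2h\beta^2\sum_t\|X_t-X_t'\|_F^2\ge\frac{\kappa p'}{8r^2}\sum_t\|X_t-X_t'\|_F^2 .
$$
On the other hand, $\Delta$ is an orthogonal sum over the $r$ edges of matrices $Z_{jl}\otimes(E_{jl}+E_{lj})$ with $Z_{jl}$ symmetric. By (B.3) and the Cauchy–Schwarz inequality, Lemma B.2 applies with $\sum_i|a_i|\le\sqrt{2rd}\,\|\Delta\|_F$. So $\|\Delta\|_F^2\le512\,\delta^2rd$, and
$$
\sum_t\|X_t-X_t'\|_F^2\le\Big(\frac{64\,\delta r}{\sqrt{\kappa p'}}\Big)^2rd .
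$$
Put $c_2=c_1/128$. Lemma A.3 with $\tau=c_1/2$ now shows that
$$
B_\kappa\ge rd^2/2\qquad\text{whenever}\qquad r\le c_2\sqrt{\kappa p'}/\delta.\tag{B.7}
$$

Set $\delta_0=2c_2$, and let $p'$ be the largest power of two not exceeding $\min(p,\,4c_2^2\kappa/\delta^2)$. Then $p'\ge\kappa$, and $k=1$ satisfies the condition in (B.7). Take the largest $k\le p'/2$ that satisfies it.

If $p\ge4c_2^2\kappa/\delta^2$, then $r\ge p'/2\gtrsim\kappa/\delta^2$. Otherwise $p'>p/2$, and the maximality of $k$ gives $r\gtrsim\min(p^2,\sqrt{\kappa p}/\delta)$. In both cases $r\gtrsim r_*$. ∎
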